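# Comparing Asynchronous $l$-Complete Approximations and Quotient Based Abstractions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with two abstractions of a live and reachable state machine, compared with respect to their outputs. One is the realization of the strongest asynchronous $l$-complete approximation (SA$l$CA) whose states are strings of $l$ future outputs. The other is the quotient based abstraction (QBA) whose states are sets of such strings. Schmuck, Tabuada and Raisch showed that set membership is a simulation relation from the first to the second iff the original machine is domino consistent, and that its inverse is a simulation relation iff the machine is future unique. We give a short, self-contained proof of both equivalences. It needs neither finite alphabets nor a separation of state evolution and output generation. It also shows that, without future uniqueness, no relation at all is a simulation from the QBA to this realization.

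**Index Terms.** Symbolic abstraction, simulation relations, $l$-complete approximation, quotient systems.

## I. Introduction

Controller synthesis for a hybrid system often starts by replacing the system with a finite model. Computer science and control theory have each contributed a standard way of doing so, and one would like to know when the two lead to the same model.

The first way merges states. A *quotient based abstraction* (QBA) has one state for each class of a partition and inherits its transitions from the original system [2, Part II]. The second way starts from the observed signals. The *strongest $l$-complete approximation* [3] and its asynchronous version (SA$l$CA) [4] record which strings of length $l+1$ can occur, and admit every signal assembled from overlapping copies of them.

Schmuck, Tabuada and Raisch [1] connected the two by realizing the SA$l$CA on strings of *future* outputs. Their main comparison result, [1, Thm. 8], characterizes when the natural relation between this realization and the QBA is a simulation, in either direction. Future based models have since been used for event-triggered control [5] and data-driven verification [6]. The comparison is quoted in [5], and we know of no proof other than the one in [1].

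That proof draws on several earlier parts of [1]. Transitions are translated into strings by splicing three infinite trajectories [1, Lem. 3]. The necessity of future uniqueness is obtained by composing simulation relations. This reduces it to [1, Thm. 6(i)] and to a separate characterization of when the realization simulates the original system [1, Thm. 3(i)].

In this paper we prove the theorem directly from the definitions, as Thm. 2. We use two elementary facts: a path is a transition followed by a path, and the realization is a shift register whose next $l$ outputs spell its current state. The first fact turns the simulation condition into domino consistency in one step. The second shows that a string can simulate a set of strings only if it equals each of them. The same facts give the behavioral comparison [1, Thm. 7], which is Thm. 1 below and is not needed for Thm. 2. The origins of these ideas are discussed in Sec. V-C.

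## II. Preliminaries

We fix notation in Sec. II-A, describe the system to be abstracted in Sec. II-B, and recall simulation relations in Sec. II-C. Numbered items of [1] refer to its arXiv version of March 2015.

### A. Notation

Strings are concatenated by juxtaposition. For a nonempty string $d$, we write $d^-$ for $d$ without its last symbol. For a sequence $\nu$, we write $\nu|_{[i,j]}=\nu(i)\cdots\nu(j)$, which is empty if $j<i$. An integer $l\ge 0$ is fixed throughout.

### B. The Original System

**Definition 1.** A *state machine* $\mathcal Q=(X,U,Y,\delta,X_0)$ has states $X$, inputs $U$, outputs $Y$, transitions $\delta\subseteq X\times U\times Y\times X$ and initial states $X_0\subseteq X$. We write $x\xrightarrow{y}x'$ if $(x,u,y,x')\in\delta$ for some $u$. A *path* $x_0\xrightarrow{y_0}x_1\xrightarrow{y_1}\cdots$, finite or infinite, has *output* $y_0y_1\cdots$. The *behavior* $\mathcal B(\mathcal Q)$ is the set of outputs of infinite paths that start in $X_0$.

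Our only assumption is that $\mathcal Q$ is *live and reachable*:

$$\text{every state lies on an infinite path that starts in } X_0. \tag{1}$$

In [1], $Y$ is also assumed to be finite, and the output of a transition is assumed to be selectable independently of its input and successor state. We need neither assumption.

Let $L_k(x)$ be the set of outputs of paths of length $k$ from $x$. Splitting off the first transition gives

$$L_{k+1}(x)=\{\,yw \mid \exists x'.\ x\xrightarrow{y}x' \text{ and } w\in L_k(x')\,\}. \tag{2}$$

**Definition 2.** The *cell* of a state $x$ is $E(x):=L_l(x)$, which is nonempty by (1). The elements of $D:=\bigcup_{x\in X}L_{l+1}(x)$ are called *dominos*. The machine $\mathcal Q$ is *future unique* if every cell is a singleton.

**Remark 1.** In [1, Def. 6] these sets are cut out of infinite trajectories that visit $x$. The result is the same, since by (1) a finite path extends backwards to $X_0$ and forwards forever. Thus, for the external signal space $W=Y$, our $E(x)$ and $L_{l+1}(x)$ are the sets $\mathrm E^{\mathcal I^l_l}(x)$ and $\mathrm E^{[0,l]}(x)$ of [1], and future uniqueness is future uniqueness w.r.t. $\mathcal I^l_l$. ◁

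### C. Simulation Relations

**Definition 3.** Let $\mathcal Q_1,\mathcal Q_2$ be state machines with output set $Y$. A relation $\mathcal S$ between their states is a *simulation relation from $\mathcal Q_1$ to $\mathcal Q_2$* (w.r.t. $Y$) if

* every initial state of $\mathcal Q_1$ is related to some initial state of $\mathcal Q_2$, and
* whenever $(s,t)\in\mathcal S$ and $s\xrightarrow{y}s'$, there is a transition $t\xrightarrow{y}t'$ with $(s',t')\in\mathcal S$.

We write $\mathcal Q_1\preceq\mathcal Q_2$ if such a relation exists. The machines are *bisimilar* if $\mathcal S$ can be chosen so that $\mathcal S^{-1}$ is a simulation relation from $\mathcal Q_2$ to $\mathcal Q_1$.

Repeating the second condition shows that, for $(s,t)\in\mathcal S$, every path from $s$ is matched by a path from $t$ that has the same output and runs through related states. In particular, $\mathcal Q_1\preceq\mathcal Q_2$ implies $\mathcal B(\mathcal Q_1)\subseteq\mathcal B(\mathcal Q_2)$.

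## III. Strongest Asynchronous $l$-Complete Approximations (SA$l$CA)

The SA$l$CA admits the sequences that begin as $\mathcal Q$ can begin and that consist of overlapping dominos. Its behavior $\widehat{\mathcal B}^l$ is the set of all $\nu\in Y^{\mathbb N_0}$ with

$$\nu|_{[0,l-1]}\in\bigcup_{x\in X_0}E(x)\qquad\text{and}\qquad \nu|_{[k,k+l]}\in D\ \text{ for all }k\ge0. \tag{3}$$

In [1], sequences are padded with a symbol $\diamond$ at negative times, and every window of length $l+1$ has to occur in the padded behavior of $\mathcal Q$. The windows containing $\diamond$ give the first condition in (3), and the other windows give the second.

### A. The Future Based Realization

**Definition 4.** The state machine $\mathcal A$ has states $\bigcup_{x\in X}E(x)$ and initial states $\bigcup_{x\in X_0}E(x)$. It has a transition $(\zeta,u,y,\zeta')$ iff

$$\zeta=(y\zeta')^- \tag{4a}$$

and

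$$\exists\,(x,u,y,x')\in\delta.\quad \zeta\in E(x)\ \text{ and }\ \zeta'\in E(x'). \tag{4b}$$

This is the machine $\widehat{\mathcal Q}^{\mathcal I^l_l}$ of [1, Def. 7] for $W=Y$. The transition relation there has one more conjunct, which concerns past symbols and is vacuous here.

### B. Example

Let $\mathcal Q$ have one input, outputs $a,b,c$, states $p,q,r,s$, initial states $p,q$, and transitions

$$p\xrightarrow{a}r,\quad p\xrightarrow{b}r,\quad r\xrightarrow{b}r,\qquad q\xrightarrow{a}s,\quad q\xrightarrow{c}s,\quad s\xrightarrow{c}s.$$

This machine satisfies all standing assumptions of [1]. For $l=1$ we have $D=\{ab,bb,ac,cc\}$. The states of $\mathcal A$ are $a,b,c$, all of them initial, and its transitions are $a\xrightarrow{a}b$, $a\xrightarrow{a}c$, $b\xrightarrow{b}b$ and $c\xrightarrow{c}c$.

## IV. Quotient Based Abstractions (QBA)

The second abstraction merges states that have the same cell.

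### A. The Quotient State Machine

**Definition 5.** The state machine $\mathcal C$ has states $\{E(x)\mid x\in X\}$, initial states $\{E(x)\mid x\in X_0\}$, and transitions

$$\{\,(E(x),u,y,E(x'))\mid (x,u,y,x')\in\delta\,\}.$$

This is the machine $\widehat{\mathcal Q}^{l\triangledown}$ of [1, Def. 10]. By construction, $E$ maps each path of $\mathcal Q$ to a path of $\mathcal C$ with the same output. We work with this definition only and make no claim about how the cells relate to partition refinement algorithms.

### B. Example

For the machine of Sec. III-B the cells are as follows.

| | $E(p)$ | $E(q)$ | $E(r)$ | $E(s)$ |
|---|---|---|---|---|
| $l=1$ | $\{a,b\}$ | $\{a,c\}$ | $\{b\}$ | $\{c\}$ |
| $l=2$ | $\{ab,bb\}$ | $\{ac,cc\}$ | $\{bb\}$ | $\{cc\}$ |

In both cases $\mathcal C$ is a copy of $\mathcal Q$, and $\mathcal Q$ is not future unique.

## V. Comparison between SA$l$CA and QBA

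We compare the two machines first by their behaviors and then by simulation relations.

### A. Comparing $\mathcal A$ and $\mathcal C$

The behaviors are always ordered. The next statement is [1, Thm. 7] together with the future based case of [1, Thm. 1].

**Theorem 1.** *If $\mathcal Q$ satisfies (1), then $\mathcal B(\mathcal C)\subseteq\mathcal B(\mathcal A)=\widehat{\mathcal B}^l$.*

*Proof.* See Appendix B. ∎

For simulation relations we need the following property from [1, Def. 11].

**Definition 6.** $\mathcal Q$ is *domino consistent* if, for every domino $d$ and every cell $V$,

$$d^-\in V\ \Longrightarrow\ \exists x\in X.\quad E(x)=V\ \text{ and }\ d\in L_{l+1}(x). \tag{5}$$

**Remark 2.** In [1], $d$ may also be a window containing $\diamond$. Then $d^-$ begins with $\diamond$ and lies in no cell, so nothing is required. Also, $V$ ranges there over a set $\widehat Y^l$ that is introduced as the power set of $Y^l$, but is taken to be the set of cells in the example and in the proof of [1, Lem. 2]. The latter reading is the one under which the theorem holds. With the former, a two-state cycle with outputs $a,b$ would violate (5) for $l=1$ and $V=\{a,b\}$, although $\mathcal A$ and $\mathcal C$ are both copies of that cycle. ◁

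Items (i) and (ii) of the main theorem are [1, Thm. 8]. Its last two sentences come out of the same argument.

**Theorem 2.** *Let $\mathcal Q$ satisfy (1), and let*

$$\mathcal R=\{(\zeta,V)\mid V\text{ is a cell and }\zeta\in V\}.$$

*Then, with respect to $Y$,*

*(i) $\mathcal R$ is a simulation relation from $\mathcal A$ to $\mathcal C$ iff $\mathcal Q$ is domino consistent, and*

*(ii) $\mathcal R^{-1}$ is a simulation relation from $\mathcal C$ to $\mathcal A$ iff $\mathcal Q$ is future unique.*

*If $\mathcal Q$ is future unique, then $\zeta\mapsto\{\zeta\}$ is an isomorphism from $\mathcal A$ to $\mathcal C$ that preserves inputs and outputs. If it is not, then there is no simulation relation from $\mathcal C$ to $\mathcal A$.*

*Proof.* See Appendix C. ∎

The two theorems have the following consequences, of which (i) and (ii) are [1, Cor. 2] and [1, Lem. 2].

**Corollary 1.** *Let $\mathcal Q$ satisfy (1).*

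*(i) If $\mathcal Q$ is domino consistent, then $\mathcal B(\mathcal C)=\widehat{\mathcal B}^l$.*

*(ii) If $\mathcal Q$ is future unique, then it is domino consistent.*

*(iii) $\mathcal A$ and $\mathcal C$ are bisimilar w.r.t. $Y$ iff $\mathcal Q$ is future unique.*

*Proof.* For (i), Thm. 2(i) gives $\mathcal B(\mathcal A)\subseteq\mathcal B(\mathcal C)$, and Thm. 1 applies. For (ii), $\mathcal R$ is the graph of an isomorphism and hence a simulation relation, so Thm. 2(i) applies. Item (iii) follows from the last two sentences of Thm. 2. ∎

### B. Example

We return to the machine of Sec. III-B. It is not future unique for $l=1$ or $l=2$, so $\mathcal C\not\preceq\mathcal A$ in both cases.

For $l=1$, both abstractions have the behavior $\{ab^\omega,ac^\omega,b^\omega,c^\omega\}$. The initial state $a$ of $\mathcal A$ can produce both $ab$ and $ac$, and neither initial cell can. Hence $\mathcal A\not\preceq\mathcal C$ as well, and the machines are incomparable despite having equal behaviors.

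For $l=2$ we have $D=\{abb,bbb,acc,ccc\}$, so a domino $d$ is determined by $d^-$. If $d^-\in E(x)$, then by (1) it extends to an element of $L_3(x)$, which must be $d$. Hence $\mathcal Q$ is domino consistent, and $\mathcal A$ lies strictly below $\mathcal C$ in the simulation order.

Finally, take $l=1$ and add an initial state with self-loops for $a$, $b$ and $c$. Relating every string to the new cell $\{a,b,c\}$ gives $\mathcal A\preceq\mathcal C$, while (5) still fails for $d=ac$ and $V=\{a,b\}$. So item (i) of Thm. 2, unlike item (ii), does not extend to arbitrary relations.

### C. Some Comments on the Proof

The definitions and the two equivalences are due to [1], and the tools we use are classical. Recursion (2) appears in the proof of [1, Prop. 2]. Here it replaces all splicing of trajectories. Our proof of Thm. 2(i) matches transitions with dominos, as the original does, but treats both directions in one chain of equivalences.

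Reading a graph of overlapping strings as a shift register is familiar from de Bruijn graphs and higher block presentations [8]. The discussion after [1, Thm. 3] already notes that a state of $\mathcal A$ dictates its next output, and iterates this. We apply the $l$-step version to a whole path. This removes the reduction to [1, Thms. 3 and 6], and it makes the argument independent of the chosen relation.

Matching paths along a simulation is standard [2], [7]. The proof of Thm. 1 uses $\mathcal R^{-1}$ as a backward simulation in the sense of Lynch and Vaandrager [7]. None of these works is needed to check the proofs below.

## VI. Conclusion

We have reproved the comparison between the QBA and the future based realization of the SA$l$CA for live and reachable machines, with respect to outputs. Domino consistency is the step condition for $\mathcal R$, rewritten with (2). Future uniqueness is forced by any simulation from $\mathcal C$ to $\mathcal A$, because a cell can produce each of its strings while a string can produce only itself.

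## Appendix: Proofs

### A. Preliminaries

**Lemma 1.** *Let $\zeta,\zeta'\in Y^l$ and $y\in Y$.*

*(a) If $x\xrightarrow{y}x'$ in $\mathcal Q$ and $\zeta'\in E(x')$, then $(y\zeta')^-\in E(x)$.*

*(b) $\zeta\xrightarrow{y}\zeta'$ in $\mathcal A$ iff $y\zeta'\in D$ and $\zeta=(y\zeta')^-$.*

*(c) Every path of length $l$ from $\zeta$ in $\mathcal A$ has output $\zeta$.*

*Proof.* (a) By (2), $y\zeta'$ is the output of a path from $x$. Drop the last transition of this path.

(b) Given (4a), item (a) makes the requirement $\zeta\in E(x)$ in (4b) redundant. By (2), the rest of (4b) holds for some $u$ iff $y\zeta'\in D$.

(c) Let $\zeta=\zeta_0\xrightarrow{y_0}\cdots\xrightarrow{y_{l-1}}\zeta_l$. By (4a), each $\zeta_i$ with $i<l$ is a prefix of $y_i\zeta_{i+1}$. So $\zeta$ is a prefix of $y_0\cdots y_{l-1}\zeta_l$, and it has length $l$. ∎

### B. Proof of Thm. 1

For $\nu\in Y^{\mathbb N_0}$ put $\zeta_k:=\nu|_{[k,k+l-1]}$, so that $\nu(k)\zeta_{k+1}=\nu|_{[k,k+l]}$ and $\zeta_k=(\nu(k)\zeta_{k+1})^-$. By Lem. 1(c), a path of $\mathcal A$ with output $\nu$ can only have the states $\zeta_0,\zeta_1,\dots$. By Lem. 1(b), these form a path with output $\nu$ from an initial state iff (3) holds. Hence $\mathcal B(\mathcal A)=\widehat{\mathcal B}^l$.

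Now let $V_0\xrightarrow{\nu(0)}V_1\xrightarrow{\nu(1)}\cdots$ be a path of $\mathcal C$ with $V_0$ initial. Lem. 1(a) and Def. 4 give a backward step: if $\eta'\in V_{k+1}$, then $\eta:=(\nu(k)\eta')^-$ lies in $V_k$, and $\eta\xrightarrow{\nu(k)}\eta'$ in $\mathcal A$.

Take $l$ backward steps from any element of $V_{k+l}$. This gives a path of $\mathcal A$ that starts at an element of $V_k$ and has output $\zeta_k$. By Lem. 1(c) that element is $\zeta_k$, so $\zeta_k\in V_k$ for all $k$. In particular $\zeta_0$ is initial, and one backward step from $\zeta_{k+1}$ gives $\zeta_k\xrightarrow{\nu(k)}\zeta_{k+1}$. Hence $\nu\in\mathcal B(\mathcal A)$. ∎

### C. Proof of Thm. 2

(i) An initial state of $\mathcal A$ belongs to an initial cell by definition, so only the step condition is at issue. Let $(\zeta,V)\in\mathcal R$. By Lem. 1(b), the transitions $\zeta\xrightarrow{y}\zeta'$ correspond to the dominos $d=y\zeta'$ with $d^-=\zeta$. For each of them, Def. 5 and then (2) give

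$$
\begin{aligned}
&\exists V'.\quad V\xrightarrow{y}V'\ \text{ and }\ \zeta'\in V'\\
\iff\ &\exists x,x'.\quad E(x)=V,\ \ x\xrightarrow{y}x'\ \text{ and }\ \zeta'\in E(x')\\
\iff\ &\exists x.\quad E(x)=V\ \text{ and }\ d\in L_{l+1}(x).
\end{aligned}
$$

Required for all $d$ and $V$ with $d^-\in V$, the first line is the step condition for $\mathcal R$ and the last line is domino consistency.

(ii) "⇐": Suppose all cells are singletons. Then $\zeta\mapsto\{\zeta\}$ is a bijection between the states of $\mathcal A$ and $\mathcal C$, and between their initial states. Condition (4b) says exactly that $(\{\zeta\},u,y,\{\zeta'\})$ is a transition of $\mathcal C$. It implies (4a), because $(y\zeta')^-\in E(x)=\{\zeta\}$ by Lem. 1(a). So the bijection is an isomorphism with graph $\mathcal R$, and $\mathcal R^{-1}$ is a simulation relation.

"⇒": Let $\mathcal S$ be any simulation relation from $\mathcal C$ to $\mathcal A$, and let $x\in X$. By (1), $E(x)$ is reachable from an initial state of $\mathcal C$, so $\mathcal S$ relates it to some string $\zeta$. Every $\eta\in E(x)$ is the output of a path from $x$ in $\mathcal Q$, hence of a path from $E(x)$ in $\mathcal C$, hence of a path from $\zeta$ in $\mathcal A$. Lem. 1(c) gives $\eta=\zeta$. Thus $E(x)=\{\zeta\}$, and $\mathcal Q$ is future unique. Since $\mathcal S$ was arbitrary, this also proves the last sentence of the theorem. ∎
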